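# Bicriterial and restricted planar N-Median Problems

Claude

*Autonomous unpublished manuscript*

**Abstract**

We locate a fixed number $N$ of interacting new facilities with respect to $M$ existing facilities in the rectilinear plane, where a polygonal region with $K$ edges is forbidden.

If the region is convex, or more generally if its boundary consists of a fixed number of monotone chains, an optimal solution is found in $O(K+M\log K)$ time. The term $M\log K$ is necessary for algebraic computation trees. Without a bound on the number of chains the problem is W[1]-hard with parameter $N$.

For two objectives and a fixed number of chains, all extreme supported nondominated points are found in $O((K+M)\log^{2N}(K+M))$ time. For arbitrary polygonal regions the whole nondominated set is found in $O(K^NM\log(KM))$ time, and its size can be $\Omega(K^NM)$. For fixed $K$ all Pareto locations are found in $O(M\log M)$ time.

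**Keywords:** Location Theory, Forbidden Regions, Multi-facility Location, Pareto Optimality, Fixed-Parameter Algorithms

## 1 Introduction

For one new facility, median problems with forbidden regions are treated in [Hamacher and Nickel, 1995], and problems with several criteria in [Hamacher and Nickel, 1996] and [Nickel et al., 2005].

For two interacting facilities and the $l_1$-norm, [Nickel, 1993] gives $O(M\log M)$ algorithms for the classical problem, for the problem with a forbidden axis-parallel rectangle, and for the unrestricted bicriterial problem. That paper mentions extensions to convex polygons and to $N$ facilities without working them out. It leaves the combination of restrictions with several criteria to later research.

With one criterion and no restriction, the $N$-facility problem reduces to minimum cuts [Picard and Ratliff, 1978]. Forbidden regions make it non-convex. Solution schemes are given in [Fliege and Nickel, 2000] and [Oğuz et al., 2016], and finite dominating sets in [Maier et al., 2018], for tree-shaped interaction, and in [Maier and Hamacher, 2019]. The latter paper also proves APX-hardness when $N$ is part of the input. For fixed $N$ and a region with $K$ edges, one can enumerate $O(K^N)$ convex subproblems and solve each in $O(M)$ time by the technique of [Zemel, 1984]. We know of no earlier exact algorithm for convex polygons and general interaction in which the exponent is independent of $N$.

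Here we remove $N$ from the exponent and reach the optimal running time. We also solve the restricted bicriterial problem for every fixed $N$.

Formally, we are given existing facilities $Ex_m=(a_m,b_m)$, $m=1,\dots,M$, and non-negative weights $w_{mn}$ and $v_{nk}=v_{kn}$. For new facilities $New=(X_1,\dots,X_N)$ with $X_n=(x_n,y_n)$, put

$$f(New):=\sum_{n=1}^N\sum_{m=1}^M w_{mn}\,l_1(Ex_m,X_n)+\sum_{n<k}v_{nk}\,l_1(X_n,X_k).$$

The forbidden region $\mathcal R$ is a possibly empty union of disjoint compact polygons, which may have holes. Its boundary is given as a family of disjoint simple closed polygonal curves with at most $K$ edges in total, where $K\ge2$. The feasible region is $F:=\mathbb R^2\setminus int(\mathcal R)$.

A *monotone chain* is a path of boundary edges along which each coordinate is non-increasing or non-decreasing. We assume that the edges are partitioned into at most $r$ monotone chains, where $r\ge1$. For a convex polygon $r=4$ suffices, whatever $K$ is.

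The restricted $N$-Median problem (RNM) is

$$\min_{New\in F^N} f(New).$$

In the bicriterial restricted problem (BRNM) we minimize $\mathbf f=(f^1,f^2)$ over $F^N$, where $f^1$ and $f^2$ have the above form with their own weights. A feasible $New$ is a *Pareto location* if every feasible $New'$ with $\mathbf f(New')\le \mathbf f(New)$ has $\mathbf f(New')=\mathbf f(New)$. The Pareto locations form the set $\mathcal X_{par}$, and $\mathcal Y_{par}:=\mathbf f(\mathcal X_{par})$ is the *nondominated set*. The *extreme supported points* are the vertices of $conv\,\mathbf f(F^N)+\mathbb R^2_{\ge0}$.

Running times count arithmetic operations and comparisons on real numbers. For fixed $N$ we prove the following.

1. For fixed $r$, an optimal solution of (RNM) can be found in $O(K+M\log K)$ time (Theorem 4.3). The first term is the size of the description of $\mathcal R$. The second is necessary for algebraic computation trees (Theorem 4.4).
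2. For fixed $r$, the extreme supported points of (BRNM) can be found in $O(L\log^{2N}L)$ time, where $L:=K+M$ (Theorem 5.1).
3. For arbitrary $r$, the set $\mathcal Y_{par}$ can be found in $O(K^NM\log(KM))$ time (Theorem 5.3). In the worst case this is optimal up to the logarithm (Example 5.1).
4. For fixed $K$, the set $\mathcal X_{par}$ can be found in $O(M\log M)$ time (Corollary 5.4). The three problems of [Nickel, 1993] are special cases with $N=2$ and $K\le4$.

If $r$ is unbounded, (RNM) is W[1]-hard with parameter $N$ (Theorem 4.5). The usual linear change of coordinates transfers all results to the $l_\infty$-norm, with the chains counted in the new coordinates.

The dynamic program of Section 4 adapts an idea of [Guillemot and Marx, 2014], who decompose permutations, including unions of few monotone sequences, by merging rectangles. Weighted versions in terms of twin-width appear in [Bonnet et al., 2021], and a version for constraint satisfaction in [Jonsson et al., 2025]. Propagating values along paths and cycles of two-variable constraints is also classical, see [Aspvall and Shiloach, 1980]. The new ingredients are a set of only $O(K)$ candidate coordinates for the continuous problem, its combination with the merging technique, and the bicriterial analysis.

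Section 2 collects elementary facts, and Section 3 constructs the candidate coordinates. Sections 4 and 5 treat (RNM) and (BRNM). Section 6 lists what remains open.

## 2 Basic Concepts

Fix a closed axis-parallel rectangle $B$ that contains $\mathcal R$ and all existing facilities.

**Lemma 2.1.** *(RNM) has an optimal solution in $B^N$. For every feasible solution of (BRNM) there is a Pareto location that is at least as good in both criteria.*

**Proof.** Project each $X_n$ coordinatewise onto $B$. No distance in the objective increases. A point outside $B$ is sent to $\partial B\subseteq F$, so feasibility is kept. The first claim follows by compactness. For the second, minimize $f^1+f^2$ over the compact set of feasible solutions in $B^N$ that are at least as good as the given one. □

We identify $New$ with the vector

$$z=(z_1,\dots,z_{2N}):=(x_1,\dots,x_N,y_1,\dots,y_N).$$

An *ordering* is a pair $\pi=(\sigma,\tau)$ of permutations of $\{1,\dots,N\}$. The cones

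$$O_\pi:=\{z:\ x_{\sigma(1)}\le\dots\le x_{\sigma(N)},\ \ y_{\tau(1)}\le\dots\le y_{\tau(N)}\}$$

cover $\mathbb R^{2N}$. For $N=2$ this is the case distinction used in [Nickel, 1993].

**Lemma 2.2.** *On $O_\pi$ we have $f(z)=\sum_{i=1}^{2N}c^\pi_i(z_i)$. Each $c_i^\pi:\mathbb R\to\mathbb R$ is convex and piecewise linear, with at most $M$ breakpoints, all of them coordinates of existing facilities.*

**Proof.** For $n\le N$ take

$$c^\pi_n(x):=\sum_m w_{mn}|x-a_m|+\Big(\sum_{k\text{ before }n}v_{nk}-\sum_{k\text{ after }n}v_{nk}\Big)x,$$

where "before" and "after" refer to $\sigma$. Define $c^\pi_{N+n}$ in the same way from the $b_m$ and $\tau$. □

The next lemma is needed only for lower bounds.

**Lemma 2.3.** *Let $B'=[s,s']\times[t,t']$, and let $\psi$ be convex and piecewise linear on $[s,s']$ with $\mu$ pieces. On $B'$, the function $(x,y)\mapsto\psi(x)$ is a constant plus a non-negative combination of the $l_1$-distances to $2\mu+2$ points of $\partial B'$, which include the four corners. The same holds with $x$ and $y$ exchanged.*

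**Proof.** Up to a constant, $\psi$ is a non-negative combination of the functions $|x-a|$, where $a$ is $s$, $s'$ or a breakpoint. For $X=(x,y)\in B'$ we have $2|x-a|=l_1((a,t),X)+l_1((a,t'),X)-(t'-t)$. □

## 3 Discretizing (RNM)

In this section $N$ and $r$ are fixed.

Call an edge of $\mathcal R$ *oblique* if it is neither horizontal nor vertical. For a facility on an oblique edge, one coordinate determines the other. That coordinate may be shared with a second facility on another oblique edge, and so on. We now describe this propagation.

For a chain $\gamma$, put $h_\gamma(x):=y$ whenever $(x,y)$ lies in the relative interior of an oblique edge of $\gamma$. This is a strictly monotone partial function. Its domain is a union of disjoint open intervals, its *pieces*, and it is affine on each of them.

A *transfer map* is the identity on $\mathbb R$ or a composition of at most $N$ of the maps $h_\gamma$ and $h_\gamma^{-1}$. There are $O(1)$ transfer maps, and each is strictly monotone on its domain. The pieces of $g\circ h$ are the non-empty sets $E\cap h^{-1}(E')$, where $E$ is a piece of $h$ and $E'$ is a piece of $g$. By monotonicity they are obtained by merging two sorted lists. Hence every transfer map has $O(K)$ pieces and can be computed in $O(K)$ time.

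Let $A$ consist of

- both coordinates of all vertices of $\mathcal R$ and of $B$, and
- all fixed points of transfer maps that lie in a piece with slope different from $1$.

Such a piece contains at most one fixed point, so $|A|=O(K)$.

A *pattern* $\theta$ consists of an ordering $\pi$, a non-empty set $Z\subseteq\{1,\dots,2N\}$, and a transfer map $h_j$ for each $j\in Z$. There are $O(1)$ patterns. The *pieces of $\theta$* are the non-empty intersections $\bigcap_{j\in Z}E_j$, where $E_j$ is a piece of $h_j$. They are $O(K)$ disjoint open intervals, and on each of them

$$G_\theta(t):=\sum_{j\in Z}c_j^\pi(h_j(t))$$

is convex. Let $T$ contain, for every pattern $\theta$ and every piece of $\theta$, the smallest minimizer of $G_\theta$ on that piece, if it exists. Then $|T|=O(K)$.

The *tie graph* of a solution $z$ has one node for each of the $2N$ variables. Its links, each labelled by an equation that $z$ satisfies, are the following:

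- $x_n=x_k$, for every two equal $x$-variables;
- $y_n=y_k$, for every two equal $y$-variables;
- $y_n=h_\gamma(x_n)$, whenever $X_n$ lies in the relative interior of an oblique edge of $\gamma$.

There are at most $N$ links of the third kind. Composing the equations along a simple path or a simple cycle therefore gives a transfer map.

**Lemma 3.1.** *Let $z$ be the lexicographically smallest optimal solution of (RNM) in $B^N$, and let $Z$ be a component of its tie graph. Then at least one of the following holds.*

a) *$z_j\in A$ for some $j\in Z$.*

b) *$z_i\in T$ for $i=\min Z$, and for some $j\in Z$ the value $z_j$ is a coordinate of an existing facility.*

**Proof.** The solution $z$ exists by Lemma 2.1 and compactness. Assume that a) fails. Choose $\pi$ with $z\in O_\pi$, and a spanning tree of $Z$ rooted at $i=\min Z$. The tree paths give transfer maps $h_j$ with $z_j=h_j(z_i)$, where $h_i$ is the identity. Let $\theta$ be the resulting pattern. For $t$ near $z_i$ define

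$$z_j(t):=h_j(t)\quad(j\in Z),\qquad z_j(t):=z_j\quad(j\notin Z).$$

*All equations of the tie graph hold for $z(t)$.* This is clear for tree links and for links outside $Z$. Any other link closes a simple cycle with the tree. Going around this cycle from an endpoint $j$ of the link gives a transfer map $g$ with $g(z_j)=z_j$. Since $z_j\notin A$, the slope of $g$ at $z_j$ is $1$, so $g$ is the identity near $z_j$. The maps on the cycle are injective and the tree equations hold. Hence the closing equation holds too.

*The solution $z(t)$ is feasible and lies in $B^N$.* No moving coordinate has its value in $A$, so $z(t)\in B^N$ for $t$ near $z_i$. Consider a facility $X_n$ that moves. It is not a vertex of $\mathcal R$. If it lies in $int(F)$, it stays there. If it lies on a horizontal edge, then $y_n\in A$, so only $x_n$ moves and $X_n$ stays on the edge. Vertical edges are symmetric. If it lies on an oblique edge, it stays there by the previous paragraph.

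*Conclusion.* Ties are preserved and strict inequalities persist, so $z(t)\in O_\pi$. By Lemma 2.2, $f(z(t))=G_\theta(t)+const$. Thus $z_i$ is a local minimizer of $G_\theta$, and by convexity it minimizes $G_\theta$ on its piece.

If this piece contained a smaller minimizer, $G_\theta$ would be constant immediately to the left of $z_i$. For $t$ slightly below $z_i$, the solution $z(t)$ would then be optimal and lexicographically smaller than $z$. Therefore $z_i\in T$.

Finally, $G_\theta$ cannot be affine near its smallest minimizer on an open interval. So some $c_j^\pi$ with $j\in Z$ has a breakpoint at $z_j$. □

**Theorem 3.2.** *Let $N$ and $r$ be fixed.*

a) *In $O(K+M\log K)$ time one can compute a sorted set $D\subset\mathbb R$ of size $O(K)$ such that (RNM) has an optimal solution in $D^{2N}$.*

b) *In $O(L\log L)$ time one can compute a sorted set $D'\subset\mathbb R$ of size $O(L)$ such that, for every choice of non-negative weights, (RNM) has an optimal solution in $(D')^{2N}$.*

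**Proof.** Let $D$ consist of the images of $A\cup T$ under all transfer maps. Define $D'$ in the same way, with the coordinates of the existing facilities in place of $T$. Within a component of the tie graph, every value is the image of every other value under a transfer map. So Lemma 3.1 gives the required optimal solutions.

It remains to bound the time. The vertex coordinates along a chain are sorted, and so are the fixed points of one transfer map. Thus $A$ is obtained by merging $O(1)$ sorted lists. Applying a transfer map to a sorted list is another merge. This proves b).

For a) we must compute $T$. Fix a pattern $\theta$. For each $j\in Z$, the images $h_j(E)$ of the pieces $E$ of $\theta$ are disjoint intervals in monotone order. Locate the $M$ possible breakpoints of $c_j^\pi$ among their endpoints by binary search, and form prefix sums of the weights in the resulting buckets. In $O(K+M\log K)$ time this gives, on every piece $E$, a representation

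$$G_\theta(t)=\sum_{l=1}^{M_E}\omega_l|t-t_l|+\kappa_E\,t+const,$$

with $t_l\in E$, $\omega_l\ge0$ and $\sum_E M_E\le 2NM$.

A smallest minimizer on $E$ exists exactly if the slope changes from negative to non-negative at some $t_l$, and then it equals this $t_l$. Finding it is a weighted median problem, which takes $O(M_E+1)$ time by linear-time selection [Blum et al., 1973]. The minimizers for one pattern are produced in sorted order, so merging gives $T$ and then $D$. □

## 4 Solving (RNM)

Let $N$ and $r$ be fixed, and let $D\subset\mathbb R$ be finite, non-empty and sorted. For one ordering $\pi$ we have to minimize $\sum_i c^\pi_i(z_i)$ over $z\in D^{2N}$, subject to $3N-2$ *constraints* of the form $(z_i,z_j)\in C$. For $N$ of them $C=F$. For the others, which define $O_\pi$, the set $C$ is the half-plane $H:=\{(s,t):s\le t\}$.

A pair $(I,J)$ of intervals is *undecided for $C$* if $(I\cap D)\times(J\cap D)$ contains both a point of $C$ and a point outside $C$. We coarsen the real line step by step while keeping undecided pairs sparse.

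**Lemma 4.1.** *Put $\Delta:=16(2r+1)$. There are partitions $\mathcal P_0,\dots,\mathcal P_d$ of $\mathbb R$ into intervals with the following properties.*

1. *Each interval of $\mathcal P_0$ contains exactly one element of $D$, and $\mathcal P_d=\{\mathbb R\}$.*
2. *Each interval of $\mathcal P_{\ell+1}$ is the union of one or two intervals of $\mathcal P_\ell$, and $|\mathcal P_{\ell+1}|\le\frac45|\mathcal P_\ell|$.*
3. *For $C\in\{F,H\}$, each $I\in\mathcal P_\ell$ is the first entry of at most $\Delta$ undecided pairs of $\mathcal P_\ell$, and the second entry of at most $\Delta$.*

*The partitions and their undecided pairs can be computed in $O(K+|D|)$ time. After this, membership of a point of $D^2$ in $F$ can be tested in constant time.*

**Proof.** Let $\Gamma$ be the union of $\partial\mathcal R$, its mirror image in the diagonal, and the diagonal. It is symmetric and consists of at most $\rho:=2r+1$ monotone curves. For a partition into $p$ intervals, say that $I$ *touches* $J$ if $I\times J$ meets $\Gamma$. The *degree* of $I$ is the number of intervals it touches.

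Along a monotone curve, the positions of the two intervals containing the coordinates change monotonically. So the curve meets at most $2p-1$ of the sets $I\times J$, and the degrees sum to less than $2\rho p$.

Start with any $\mathcal P_0$ as in 1. Given $\mathcal P_\ell$ with $p\ge2$ intervals, form $\lfloor p/2\rfloor$ disjoint couples of neighbouring intervals. Merge every couple whose degrees sum to at most $\Delta=16\rho$. Fewer than $p/8$ couples fail this test. Hence at least $p/3-p/8>p/5$ couples are merged, which gives 2.

For 3 we distinguish two cases.

*Case 1: $I$ was created by a merge.* Its degree was at most $\Delta$ at that time, and merging other intervals cannot increase it. If $(I,J)$ or $(J,I)$ is undecided for $C$, the corresponding product is connected and meets both $C$ and its complement. It therefore meets $\partial C\subseteq\Gamma$, so $I$ touches $J$.

*Case 2: $I\cap D=\{s\}$.* The line $\{s\}\times\mathbb R$ meets each monotone chain in a point, in a segment, or not at all. So the closed set $\{t:(s,t)\in C\}$ has at most $2r$ boundary points. If $(I,J)$ is undecided, then $J$ contains one of them. For pairs $(J,I)$ use the horizontal line instead.

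We turn to the running time. Merging $D$ with each chain gives the intersection of every line $x=s$, $s\in D$, with that chain. The crossing number rule then tests membership in $F$ in $O(r)$ time.

The touching pairs of $\mathcal P_0$ are found by following the curves through the grid. Those of $\mathcal P_{\ell+1}$ are the images of those of $\mathcal P_\ell$, with duplicates removed by bucket sort. Only touching pairs can be undecided. Such a pair is undecided exactly if one of its at most four subpairs in $\mathcal P_\ell$ is undecided, or two subpairs have representatives in $D^2$ that differ in membership. Each level thus costs $O(|\mathcal P_\ell|)$, and $\sum_\ell|\mathcal P_\ell|\le5|D|$. □

An *assignment of level $\ell$* is a family $\alpha=(I_i)_{i\in S}$ of intervals of $\mathcal P_\ell$, where $\emptyset\ne S\subseteq\{1,\dots,2N\}$. Let $Sol(\alpha)$ be the set of all $(z_i)_{i\in S}$ with $z_i\in I_i\cap D$ that satisfy every constraint with both indices in $S$.

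Join $i,j\in S$ if there is a constraint $(z_i,z_j)\in C$ for which $(I_i,I_j)$ is undecided. We call $\alpha$ a *block* if this graph is connected. In general, the restrictions of $\alpha$ to the components of the graph are blocks, which we call the *components* of $\alpha$.

A *refinement* of an assignment of level $\ell+1$ replaces each of its intervals by a subinterval from $\mathcal P_\ell$. There are at most $2^{2N}$ refinements.

**Lemma 4.2.**

a) *For given $i$ and $I\in\mathcal P_\ell$, only $O(1)$ blocks of level $\ell$ have $I_i=I$. They can be listed in constant time.*

b) *If $\alpha$ has components $\alpha_1,\dots,\alpha_k$, a constant-time test establishes either $Sol(\alpha)=\emptyset$ or $Sol(\alpha)=Sol(\alpha_1)\times\dots\times Sol(\alpha_k)$.*

c) *For an assignment $\beta$ of level $\ell+1$, the set $Sol(\beta)$ is the union of $Sol(\alpha)$ over the refinements $\alpha$ of $\beta$.*

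**Proof.** a) Choose $S$ and a spanning tree of undecided constraints rooted at $i$. There are $O(1)$ choices. By Lemma 4.1, the interval of a parent leaves at most $\Delta$ possibilities for each child.

b) A constraint between different components holds either for all admissible values of its two variables or for none. Test it on one representative. If one such constraint fails, $Sol(\alpha)$ is empty. Otherwise only the constraints within the components remain.

c) This follows from the definition of $Sol$. □

Let $val(\alpha)$ be the minimum of $\sum_{i\in S}c_i^\pi(z_i)$ over $Sol(\alpha)$, with $\min\emptyset=\infty$.

*Algorithm for solving (RNM)*

1. Compute $D$ by Theorem 3.2 a) and the partitions of Lemma 4.1.
2. For every ordering $\pi$:
   - (a) Evaluate all $c_i^\pi$ on $D$. This gives $val$ for the blocks of level $0$, each of which has a single index.
   - (b) For $\ell=0,\dots,d-1$ and every block $\beta$ of level $\ell+1$, set $val(\beta):=\min_\alpha val(\alpha)$ over the refinements $\alpha$ of $\beta$. By Lemma 4.2 b), $val(\alpha)$ is $\infty$ or the sum of the values of its components. Store a minimizer with each finite value.
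   - (c) Evaluate in the same way the level-$d$ assignment that gives $\mathbb R$ to all $2N$ indices.
3. **Output:** the best solution found in Step 2(c).

**Theorem 4.3.** *For fixed $N$ and $r$, an optimal solution of (RNM) can be computed in $O(K+M\log K)$ time. In particular, for fixed $N$ this holds for every convex polygon $\mathcal R$.*

**Proof.** By Lemmas 2.2 and 4.2, Step 2(c) minimizes $f$ over the feasible points of $O_\pi\cap D^{2N}$. By Theorem 3.2 a) the output is optimal.

Step 1 takes $O(K+M\log K)$ time. So does Step 2(a), by binary search in $D$ and prefix sums. Store each block with the interval of its smallest index. By Lemma 4.2 a), there are $O(\sum_\ell|\mathcal P_\ell|)=O(K)$ blocks in total, and each can be looked up in constant time. Hence Steps 2(b) and 2(c) take $O(K)$ time. The number of orderings is constant. □

The term $M\log K$ is needed already for one new facility. We use the following result of [Ben-Or, 1983]: an algebraic computation tree that decides membership in a subset of $\mathbb R^M$ with $n$ connected components has depth at least $C_1\log n-C_2M$, for absolute constants $C_1,C_2>0$.

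**Theorem 4.4.** *Let $k$ be sufficiently large and let $M$ be a multiple of $k$. There is a convex polygon $\mathcal R$ with $K=2k+2$ edges for which every algebraic computation tree computing the optimal value of (RNM), with $N=1$ and unit weights, has depth $\Omega(M\log K)$.*

**Proof.** Let $a^0\in\mathbb R^M$ contain each of $1,\dots,k$ exactly $M/k$ times. Put $\varphi_a(x):=\sum_m|x-a_m|$, $V:=M(k+1)$ and

$$\mathcal R:=\{(x,y):\varphi_{a^0}(x)+M|y|\le V\}.$$

This is a convex polygon with $2k+2$ edges, and its projection onto the $x$-axis contains $[0,k+1]$. For $a\in\mathbb R^M$ take $Ex_m=(a_m,0)$, so that $f=\varphi_a(x)+M|y|$.

We claim that $a$ is a rearrangement of $a^0$ if and only if the optimal value is at least $V$ and

$$a\in[1,k]^M,\qquad \sum a_m=\sum a^0_m,\qquad \sum a_m^2=\sum (a^0_m)^2 .$$

Necessity is clear. Conversely, $f\ge V$ on $\partial\mathcal R$ gives $\varphi_a\ge\varphi_{a^0}$ on $[0,k+1]$. Since

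$$\int_0^{k+1}|x-a_m|\,dx=\tfrac12a_m^2+\tfrac12(k+1-a_m)^2,$$

both functions have the same integral over this interval. So they coincide there, and they have the same breakpoints with the same multiplicities. This proves the claim.

The rearrangements form a set of $M!/((M/k)!)^k\ge(k/e)^M$ isolated points, and the additional tests cost $O(M)$. Ben-Or's bound completes the proof. □

Some assumption on the shape of $\mathcal R$ is also needed. The next proof uses the standard grid tiling encoding of cliques, see [Cygan et al., 2015].

**Theorem 4.5.** *If $r$ is unbounded, (RNM) is W[1]-hard with parameter $N$, even if $\mathcal R$ is a square with square holes and $M=4N$.*

**Proof.** We reduce from the problem of finding a clique of size $k\ge2$ in a graph on $\{1,\dots,p\}$ with at least one edge. Use $N=k^2$ facilities $X_{ij}=(x_{ij},y_{ij})$, $1\le i,j\le k$. Put $o_{ij}:=(p+2)(i,j)$ and $B_{ij}:=o_{ij}+[0,p+1]^2$.

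Let $S_{ii}$ consist of the pairs $(u,u)$, and for $i\ne j$ let $S_{ij}$ consist of the ordered pairs of adjacent vertices. Obtain $\mathcal R$ from $[0,(k+1)(p+2)]^2$ by removing the open axis-parallel squares of side $1/2$ centred at the points $o_{ij}+s$, $s\in S_{ij}$. The existing facilities are the corners of the $B_{ij}$.

Give interaction weight $1$ to the pairs $X_{ij},X_{i,j+1}$ and $X_{ij},X_{i+1,j}$, and weight $0$ to all others. If every $X_{ij}$ lies in $B_{ij}$, the interaction cost is

$$Q+\sum_i(y_{ik}-y_{i1})+\sum_j(x_{kj}-x_{1j}),\qquad Q:=\sum|x_{ij}-x_{i,j+1}|+\sum|y_{ij}-y_{i+1,j}|.$$

By Lemma 2.3, weights on the corners cancel the linear terms up to a known constant.

Now attach each $X_{ij}$ with a further weight $\Lambda$ to two opposite corners of $B_{ij}$. This term is constant on $B_{ij}$. It is larger by at least $2\Lambda$ at every feasible point outside $B_{ij}$, because such a point has distance at least $1$ from $B_{ij}$. All other terms are non-negative, and they are polynomially bounded on $\prod B_{ij}$. So a polynomially large $\Lambda$ forces $X_{ij}\in B_{ij}$ in every optimal solution. On $\prod B_{ij}$ we have $f=f_0+Q$ with a known constant $f_0$.

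A clique $u_1,\dots,u_k$ gives $Q=0$ through $X_{ij}=o_{ij}+(u_i,u_j)$. Conversely, if $Q=0$, then $X_{ij}$ lies in the closed hole with centre $o_{ij}+(u_i,u'_j)$, where $u_i$ depends only on $i$ and $u'_j$ only on $j$. The sets $S_{ii}$ force $u_i=u_i'$, and the other $S_{ij}$ force adjacency. Hence the optimal value is $f_0$ exactly if a clique of size $k$ exists. □

## 5 Solving (BRNM)

Since $F$ need not be convex, a Pareto location need not minimize any weighted sum of $f^1$ and $f^2$. We first solve all weighted sum problems together and then compute the whole nondominated set. For a given ordering, $c_i^1$ and $c_i^2$ denote the functions of Lemma 2.2 for $f^1$ and $f^2$.

### 5.1 Computing the extreme supported points

**Theorem 5.1.** *For fixed $N$ and $r$, (BRNM) has $O(L\log^{2N-1}L)$ extreme supported points, where $L=K+M$. They can be computed, each with a corresponding location, in $O(L\log^{2N}L)$ time.*

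**Proof.** For $0\le\lambda\le1$, the function $\lambda f^1+(1-\lambda)f^2$ is an objective function of (RNM). By Theorem 3.2 b) it has a minimizer in $(D')^{2N}$. Hence $conv\,\mathbf f(F^N)+\mathbb R^2_{\ge0}$ does not change if only feasible solutions in $(D')^{2N}$ are admitted.

Apply Lemma 4.1 to $D'$ and fix an ordering. For an assignment $\alpha$ with index set $S$, replace $val(\alpha)$ by the unbounded polygon

$$U(\alpha):=conv\Big\{\sum_{i\in S}\big(c_i^1(z_i),c_i^2(z_i)\big):z\in Sol(\alpha)\Big\}+\mathbb R^2_{\ge0}.$$

By Lemma 4.2, the algorithm of Section 4 computes these polygons if sums are replaced by Minkowski sums and minima by convex hulls of unions. In the plane, the result of either operation has at most as many vertices as its operands together. For a bounded number of operands, both take linear time on sorted vertex lists. A solution can be carried along with each vertex.

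Let $V_s(\ell)$ be the total number of vertices of $U(\beta)$ over all blocks $\beta$ of level $\ell$ with $s$ indices. Then $V_1(0)=2N|D'|$, and $V_s(0)=0$ for $s>1$. Consider a refinement $\alpha$ of a block of level $\ell+1$ with $s$ indices.

*Case 1: $\alpha$ is a block.* It refines only one assignment of level $\ell+1$. So all refinements of this kind together contribute at most $V_s(\ell)$ vertices.

*Case 2: $\alpha$ is not a block.* Its components have fewer than $s$ indices. A given block of level $\ell$ occurs as a component only $O(1)$ times. Indeed, it determines an interval of the refined block, so Lemma 4.2 a) leaves $O(1)$ choices for that block, and each has $O(1)$ refinements.

With a constant $C_0$ depending only on $N$ and $r$, we obtain

$$V_s(\ell+1)\le V_s(\ell)+C_0\sum_{s'<s}V_{s'}(\ell).$$

Induction on $s$ gives $V_s(\ell)=O(L(\ell+1)^{s-1})$. The same count shows that level $\ell+1$ is computed in $O(L+\sum_sV_s(\ell))$ time.

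There are $O(\log L)$ levels, and $s\le2N$. Combining the components at the last level and then the $O(1)$ orderings gives both bounds. □

### 5.2 Computing $\mathcal Y_{par}$ and $\mathcal X_{par}$

From now on $r$ is arbitrary, and constants depend only on $N$.

The vertical decomposition writes $F$ as a union of $O(K)$ closed convex cells, possibly unbounded, with at most four sides each. It takes $O(K\log K)$ time. Choosing an ordering and a cell for each new facility covers $F^N$ by $O(K^N)$ polyhedra $P$. Each $P$ is described by at most $6N$ inequalities, and each inequality involves at most two variables.

**Lemma 5.2.** *For each such $P$ one can compute in $O(M\log(2M))$ time $O(1)$ lists of $O(M)$ polyhedra $W\subseteq P$ with the following properties.*

1. *Every Pareto location in $P$ lies in some $W$.*
2. *Each $W$ is described by $O(1)$ inequalities, $\mathbf f$ is affine on $W$, and $\mathbf f(W)$ is a point or a closed segment of negative slope.*
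3. *If $W$ precedes $W'$ in a list, then $f^1(z)\ge f^1(z')$ for all $z\in W$ and $z'\in W'$.*

**Proof.** Put $c^q(z):=\sum_i c_i^q(z_i)$ for $q=1,2$, and $c_\lambda:=\lambda c^1+(1-\lambda)c^2$. These functions are convex on $\mathbb R^{2N}$, and $c^q=f^q$ on $P$. For a subset $\Phi$ of the inequalities of $P$, let $Q_\Phi$ be the affine subspace on which they hold with equality. For $0<\lambda<1$ define

$$W_\Phi(\lambda):=P\cap\operatorname*{argmin}_{z\in Q_\Phi}c_\lambda(z).$$

The list for $\Phi$ will consist of the non-empty sets $W_\Phi(\lambda)$ in order of increasing $\lambda$.

*Property 1.* Every efficient solution of a multiobjective linear program minimizes a weighted sum with strictly positive weights [Isermann, 1974]. Apply this to minimizing $(t_1,t_2)$ subject to $z\in P$ and $t_q\ge c^q(z)$. It shows that a Pareto location $z\in P$ minimizes $c_\lambda$ over $P$ for some $\lambda\in(0,1)$. Let $\Phi$ be the set of inequalities that are tight at $z$. Then $z$ is a local minimizer of $c_\lambda$ on $Q_\Phi$, hence a global one. So $z\in W_\Phi(\lambda)$.

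*Length and computation of the lists.* Fix $\Phi$ with $Q_\Phi\ne\emptyset$. Join two variables if both have non-zero coefficients in an equation of $\Phi$. In each component, all variables are affine functions of one of them, and this one is either fixed or free. Let $t_1,\dots,t_k$ be the free ones. On $Q_\Phi$ we then have

$$c^q=const+\sum_{j=1}^k g_j^q(t_j),$$

where each $g_j^q$ is convex and piecewise linear with $O(M)$ breakpoints.

The breakpoints of $g^1_j+g^2_j$ cut the line into $O(M)$ closed intervals on which both functions are affine. By convexity, $\lambda g_j^1+(1-\lambda)g_j^2$ has exactly these breakpoints for every $\lambda\in(0,1)$. Its set of minimizers is therefore empty, one breakpoint, or one of the intervals. This set is determined by the signs of the slopes on the intervals.

Each slope is an affine function of $\lambda$, so it vanishes identically or for at most one $\lambda$. These $O(M)$ values, taken over all $j$, divide $(0,1)$ into $O(M)$ points and open intervals on which $W_\Phi(\lambda)$ is constant. After sorting and forming prefix sums, each of these sets is found by binary search in the slopes. This gives the time bound.

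*Property 2.* The description just obtained has constant size, and all $g_j^q$ are affine on it. On $W_\Phi(\lambda)$ the value $\lambda f^1+(1-\lambda)f^2$ is constant and $f^1,f^2\ge0$. So the image is a bounded polyhedron in a line of negative slope.

*Property 3.* Let $\lambda<\lambda'$, $z\in W_\Phi(\lambda)$ and $z'\in W_\Phi(\lambda')$, and put $(d_1,d_2):=\mathbf f(z)-\mathbf f(z')$. Then

$$\tfrac{\lambda}{1-\lambda}d_1+d_2\le0\le\tfrac{\lambda'}{1-\lambda'}d_1+d_2,$$

and hence $d_1\ge0$. □

*Algorithm for solving (BRNM)*

1. For every $P$, compute the lists of Lemma 5.2.
2. For every $W$, compute the endpoints of $\mathbf f(W)$ and a preimage of each. Let $\mathcal Y$ be the union of all $\mathbf f(W)$.
3. Compute $e(u):=\min\{u_2:(u_1,u_2)\in\mathcal Y,\ u_1\le u\}$.
4. **Output:** all $(u,e(u))$ with $e(u)<\infty$ and $e(u')>e(u)$ for every $u'<u$.

**Theorem 5.3.** *For fixed $N$ and any polygonal region $\mathcal R$, the set $\mathcal Y_{par}$ can be computed in $O(K^NM\log(KM))$ time. It is given as a list of points and open segments, each with an affine map that assigns a Pareto location to each of its points.*

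**Proof.** By Lemma 5.2 we have $\mathcal Y_{par}\subseteq\mathcal Y\subseteq\mathbf f(F^N)$. By Lemma 2.1, every point of $\mathcal Y\setminus\mathcal Y_{par}$ is dominated by a point of $\mathcal Y_{par}$. So $\mathcal Y_{par}$ is the set of nondominated points of $\mathcal Y$, which is the output of Step 4.

Step 2 solves $O(K^NM)$ linear programs of constant size. The function $e$ is the lower envelope of the sets $\mathbf f(W)$ and of horizontal rays leaving their right endpoints to the right. The rays can be cut off beyond the largest abscissa in $\mathcal Y$. The lower envelope of $n$ segments can be computed in $O(n\log n)$ time [Hershberger, 1989], and Step 4 is a scan of the result.

Since $\mathbf f$ is affine on each $W$, interpolating between the stored preimages gives the affine maps. □

**Corollary 5.4.** *For fixed $N$ and $K$, the set $\mathcal X_{par}$ can be computed in $O(M\log M)$ time. It is a union of $O(M)$ convex sets, each described by $O(1)$ linear inequalities, some of which may be strict. Taking $f^1=f^2$ gives all optimal solutions of (RNM).*

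**Proof.** There are now $O(1)$ lists in total. Cut the first axis at the $O(M)$ endpoints of the intervals $f^1(W)$. By Property 3, only $O(1)$ segments lie above each resulting open interval, and only the lowest ray matters there. So $\mathcal Y_{par}$ splits into $O(M)$ points and open segments $J$, whose projections onto the first axis are disjoint.

By Property 3 again, merging each list with these pieces gives $O(M)$ pairs $(W,J)$ whose projections meet. By Property 1, $\mathcal X_{par}$ is the union of the sets $\{z\in W:\mathbf f(z)\in J\}$ over these pairs. By Property 2, these sets have the stated form. □

The following example shows that, for fixed $N$, the set $\mathcal Y_{par}$ can require $\Omega(K^NM)$ segments.

**Example 5.1.** Let $k,\mu\ge2$, $\delta:=1/(10k^N)$ and $B':=[0,1]\times[0,k-1+\delta]$. For a large number $\xi$ let

$$\mathcal R:=\bigcup_{j=0}^{k-2}[-\xi,\xi]\times[j+\delta,j+1],$$

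so that $K=4(k-1)$. The feasible part of $B'$ consists of the $k$ strips $j\le y\le j+\delta$, $j=0,\dots,k-1$.

Let $\psi$ be convex on $[0,1]$, with $\mu$ linear pieces of distinct slopes in $(0,1)$. Put $u:=x_1+10\sum_n k^{n-1}y_n$. By Lemma 2.3, there are $M=2\mu+2$ existing facilities in $B'$ and non-negative weights, with all $v_{nk}=0$, such that on $(B')^N$

$$f^1=\psi(x_1)+u+const,\qquad f^2=\psi(x_1)-u+const.$$

We claim that every $z\in(B')^N$ with $y_n=j_n+\delta$, $j_n\in\{0,\dots,k-1\}$, is a Pareto location.

Suppose that a feasible $z'$ dominates $z$. Every new facility has positive total weight, so for large $\xi$ we have $|x'_n|<\xi$ for all $n$. Projection onto $B'$ then preserves feasibility and increases neither objective. We may therefore assume $z'\in(B')^N$.

Domination gives

$$\psi(x_1)-\psi(x_1')\ge|u-u'|.$$

Thus $x_1'\le x_1$ and $|u-u'|<1$. For a solution in the strips $j_1,\dots,j_N$, the value of $u$ lies in $10\sum_nk^{n-1}j_n+[0,2)$. Hence $z$ and $z'$ use the same strips. It follows that $y_n'\le y_n$ for all $n$, and so $u-u'\ge x_1-x_1'$. Since the slopes of $\psi$ are less than $1$, we get $x_1'=x_1$ and $u'=u$. This contradicts domination.

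So $\mathcal Y_{par}$ contains $k^N$ polygonal arcs with $\mu$ edges each. The arcs are distinct translates of one another in the direction $(1,-1)$, and no edge has this direction. The $k^N\mu=\Omega(K^NM)$ edges therefore lie on pairwise different lines.

## 6 Conclusions

For every fixed number of new facilities, the rectilinear median problem with a convex forbidden polygon can be solved in $O(K+M\log K)$ time, and the term $M\log K$ is needed already for one facility. The algorithm uses only that the boundary has a fixed number of monotone chains. Under the same assumption, all weighted sums of two criteria are minimized together in near-linear time. For arbitrary polygonal regions, the whole nondominated set is computed within a logarithmic factor of its worst-case size.

Several questions remain open. The constants grow rapidly with $N$, and we have not tried to optimize them. For unbounded $K$, Theorem 4.3 returns one optimal solution rather than all of them. We do not know the best power of the logarithm in Theorem 5.1. Finally, Example 5.1 uses $\Theta(K)$ chains, so it does not settle the worst-case size of $\mathcal Y_{par}$ for a convex forbidden region.
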